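# On the Exact Boundary of Hardness for Deciding Degeneracy in Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite set $V$ of rational numbers. We prove that degeneracy of bimatrix games with payoffs in $V$ can be decided in polynomial time if $V$ is contained in a three-term arithmetic progression. For every other $V$ the problem is NP-complete, even for symmetric games. Thus payoffs $\{0,1,2\}$ are easy and payoffs $\{0,1,3\}$ are hard. For unrestricted rational payoffs, we also classify the problem by the number of nonzero entries per row and per column.

## 1 Introduction

Algorithms for the Nash equilibria of a bimatrix game are usually stated for nondegenerate games, in which a mixed strategy never has more pure best responses than the size of its support [11]. Du [4] proved that degeneracy is NP-complete to detect, and that the win-lose case is easy. The number of distinct payoffs in his reduction grows with the instance, and the payoffs have exponentially large denominators. A later paper of Du [5] extends the hardness to sparse payoff matrices. Earlier, Chandrasekaran, Kabadi and Murty [3] and Dyer [6] had proved that degeneracy of linear programs and polytopes is NP-complete, and Fukuda, Liebling and Margot [7] had proved strong NP-completeness.

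We determine where the hardness begins.

- **Payoff values.** For a fixed finite set $V$ of rational payoffs, the problem is in P if $V$ lies in a three-term arithmetic progression, and NP-complete otherwise (Theorem 1). The easy case includes all win-draw-lose games. The hard games are symmetric and use only three payoffs. After the smallest payoff is shifted to zero, they have a bounded number of nonzero entries per row and column.
- **Running time.** For each hard $V$, the running time $2^{O(N)}$ of exhaustive search on $N\times N$ games cannot be improved to $2^{o(N)}$ under the Exponential Time Hypothesis (Corollary 1).
- **Sparsity.** We classify all bounds on the numbers of nonzero entries per row and column, both for payoffs $\{0,1,q\}$ with a fixed integer $q\ge3$ (Theorem 4) and for unrestricted rational payoffs (Theorem 5).

We have not compared sparsity constants with [5]. Theorem 5 gives the best possible ones unless P = NP.

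## 2 Preliminaries

### 2.1 Definitions

A bimatrix game is a pair $(A,B)$ of rational $m\times n$ matrices, holding the payoffs of the row player and the column player. It is *symmetric* if $B=A^T$.

**Definition 1.** (Degenerate) A matrix $A$ is *degenerate* if there is a nonzero vector $y\ge0$ such that more than $|\operatorname{supp}y|$ rows attain $\max_i(Ay)_i$. The game $(A,B)$ is *degenerate* if $A$ or $B^T$ is.

This is the usual definition, since $y$ can be scaled to a mixed strategy. Degeneracy of a matrix is unchanged if we apply one increasing affine map to all entries, or multiply a column by a positive number.

**Definition 2.** (Sparse) A matrix is *$(r,c)$-sparse* if it has at most $r$ nonzero entries in each row and at most $c$ in each column. The game $(A,B)$ is *$(r,c)$-sparse* if $A$ and $B^T$ are.

### 2.2 Degeneracy in Polyhedra and in Bimatrix Games

We work with best response polyhedra, as in [11]. For $u\in\{-1,0,1\}$, let
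$$Q_u=\{y\ge0: Ay\le u\mathbf 1\}.$$
Row $i$ is *tight* at $y\in Q_u$ if $(Ay)_i=u$. The *excess* of $y$ is
$$e(y)=\#\{\text{tight rows}\}-|\operatorname{supp}y|.$$
By scaling, $A$ is degenerate iff some $Q_u$ contains a nonzero point of positive excess.

Degeneracy is therefore in NP. Guess $u$, a set $S$ of columns and a set of $|S|+1$ rows. Linear programming decides whether these rows are tight at some nonzero point of $Q_u$ with support inside $S$.

Call $A$ a *packing matrix* if it is nonnegative and has no zero column. Then only $Q_1$ matters, and we specify $A$ by listing the inequalities $Ay\le\mathbf 1$.

**Lemma 1.** *Let $A$ be an $(r,c)$-sparse $m\times n$ packing matrix, where $r\ge2$. In polynomial time we can build an $(r,c)$-sparse symmetric game that is degenerate iff $A$ is. It has $O(m+n)$ strategies, and each payoff is zero or an entry of $A$.*

*Proof.* If $m<n$, add $n-m$ zero rows, which are never tight in $Q_1$. If $m>n$, add $m-n$ diagonal blocks $(v\ \ v)$, where $v$ is a positive entry of $A$. Each block contributes at most zero to the excess, and exactly zero when its columns are unused. The resulting matrix $A'$ is square, and we take the game $(A',A'^T)$. □

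Suppose now that all entries of $A$ lie in $[0,1]$ and each column contains exactly one $1$. The row containing it is the *home* of the column. All coordinates of a point $y\in Q_1$ are then at most $1$. If $h(\rho)$ counts the columns in $\operatorname{supp}y$ with home $\rho$, we have
$$e(y)=\sum_{\rho}\big([\rho\text{ is tight}]-h(\rho)\big).$$
Call $\rho$ *spare* if its term is $+1$, and *faulty* if its term is negative. Then
$$e(y)\le\#\{\text{spare rows}\}-\#\{\text{faulty rows}\}.\tag{1}$$
A spare row is tight and is the home of no supported column. A row that is not faulty and has $h(\rho)\ge1$ is tight and has $h(\rho)=1$.

## 3 The Main Theorem

**Theorem 1.** *Let $V$ be a fixed finite set of rationals. If $V$ is contained in a three-term arithmetic progression, then degeneracy of games with payoffs in $V$ can be decided in polynomial time. Otherwise the problem is NP-complete, even for symmetric games.*

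The easy half is Theorem 3 below, up to an affine map. In the other case $V$ contains three numbers that are not in arithmetic progression. This is clear if $|V|=3$. If $v_1<v_2<v_3<v_4$ belong to $V$, then $(v_1,v_2,v_3)$ and $(v_1,v_2,v_4)$ cannot both be progressions. Up to an affine map, the hard half thus follows from the next statement.

**Theorem 2.** *Fix a rational $a\in(0,1)$ with $a\ne\frac12$. Degeneracy is NP-complete for symmetric $(r,c)$-sparse games with payoffs in $\{0,a,1\}$. Here $r=\max\{4,\lceil1/a\rceil+1\}$, and $c=3$ if $1/a$ is an integer and $c=4$ otherwise.*

Write $a=p/q$ in lowest terms. We distinguish **Case I**, where $p=1$ and $q\ge3$, from **Case II**, where $p>1$. Put
$$k=\lceil1/a\rceil\ge2,\qquad \varphi=\frac1{1+a}.$$
Then
$$\varphi+a\varphi=1,\qquad 2a\varphi<1<2\varphi,\qquad k\varphi<1/a\le(k+1)\varphi.\tag{2}$$
The map $x\mapsto1-ax$ has fixed point $\varphi$. The orbit of $0$, together with its limit, is
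$$K=\{\varphi\,(1-(-a)^i):i\ge0\}\cup\{\varphi\}.$$
The set $K$ is closed under this map. Both $K$ and $K^+=K\setminus\{0\}\subseteq[1-a,1]$ are compact.

**Lemma 2.** *There is an integer $\ell\ge2$, depending only on $a$, such that:*

*(a) every sum of two elements of $K^+$ differs from $\varphi$ by more than $3a^\ell$;*

*(b) in Case II, every sum of at most $k+1$ elements of $K$ differs from $1/a$ by more than $3a^\ell$.*

*Proof.* The sets of sums are compact, so it suffices to exclude equality. In Case I, a sum of two elements of $K^+$ is at least $4/3>\varphi$.

In Case II, take a prime $\pi$ dividing $p$, and consider the ring of rationals whose denominators are prime to $\pi$. In this ring $a\equiv0\pmod\pi$, and $1+a$ is a unit. Hence every element of $K^+$, including $\varphi$, lies in the ring and is congruent to $1$. Part (a) follows because $2\not\equiv1$. Part (b) follows because $1/a$ is not in the ring. □

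**The construction:** Let $F$ be a 3-SAT formula with three literal occurrences in each clause. We first build an acyclic directed multigraph. Its layout, a path that chooses truth values and then visits the clauses, is familiar from hardness proofs for constrained paths [2, 8].

- The gadget of a variable $x$ consists of two internally disjoint paths $P(x)$ and $P(\bar x)$ from an entry node to an exit node. For a literal $\lambda$, the path $P(\lambda)$ has one initial arc, followed by one arc for each occurrence of $\bar\lambda$ in $F$.
- The gadget of a clause has three *literal nodes*, one for each occurrence in the clause. They are the leaves of a binary out-tree rooted at an entry node, and of a binary in-tree rooted at an exit node. If the literal node $v$ represents an occurrence of $\lambda$, then $\tau(v)$ denotes the arc of $P(\bar\lambda)$ reserved for that occurrence.

Arrange all variable gadgets, and then all clause gadgets, in a sequence. Join each exit to the next entry by an arc. Add an arc $s$, with no tail node, into the first entry. Add an arc from the last exit to a terminal node $z$.

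We now define the matrix $A$, using the same symbol for a column and for its coordinate in $y$. Each arc $w$ has columns $w_0,\dots,w_{\ell+1}$. There are $k$ further columns $t_1,\dots,t_k$, indexed cyclically.

Each node $v$ has a set $I(v)$ of columns, called its *inputs*. These are the columns $w_0$ of the arcs $w$ leaving $v$, with two additions. A literal node $v$ also has the inputs $\tau(v)_0$ and $\tau(v)_1$. The node $z$ has the single input $w_\ell$, where $w$ is the arc entering $z$.

The rows of $A$ are listed in the following table.

| Rows | Inequality | Range |
|---|---|---|
| arc rows | $w_i+a\,w_{i+1}\le1$ | every arc $w$, $0\le i\le\ell$ |
| node rows | $\sum_{w\text{ enters }v}w_{\ell+1}+a\sum_{j\in I(v)}y_j\le1$ | every node $v$ |
| cycle rows | $t_i+a\,t_{i+1}\le1$ | $1\le i\le k$ |
| test row $T_0$ | $a(t_1+\dots+t_k+s_0)\le1$ | both cases |
| test row $T_1$ | $a(t_1+\dots+t_k+s_1)\le1$ | Case II only |

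The entries lie in $\{0,a,1\}$, and each column has exactly one $1$. Test rows have $k+1$ nonzero entries, and the other rows have at most four. Columns of arcs have at most three nonzero entries. Each $t_i$ has three in Case I and four in Case II. So $A$ has the required sparsity. Its dimensions are linear in the number of variables and clauses.

*Proof of Theorem 2.* By Lemma 1, it suffices to show that $F$ is satisfiable iff $Q_1$ has a point of positive excess.

Suppose $F$ is satisfied by some assignment. Choose a path $W$ from $s$ to $z$ that follows $P(\lambda)$ for each true literal $\lambda$ and visits a true literal node in each clause gadget. Give the value $\varphi$ to all columns of arcs on $W$, and $0$ to all columns of other arcs.

The arc rows along $W$ are tight. Each node on $W$ has exactly one positive input, so its row is tight too. The left side of any other node row is at most $2a\varphi<1$. The supported columns of arcs thus have distinct tight homes, and their net contribution to the excess is zero.

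In Case I, set every $t_i=\varphi$. All cycle rows are tight, and so is $T_0$, because $a(q+1)\varphi=1$. The excess is $1$.

In Case II, consider the polytope of vectors $t\ge0$ that satisfy the cycle rows and $\sum_it_i=1/a-\varphi$. By (2), it contains a vector with equal coordinates, so it is nonempty. Take a vertex $t$. At least $k-1$ of the $2k$ inequalities hold with equality there, so at least $|\operatorname{supp}t|-1$ cycle rows are tight. Both test rows are tight, and the excess is at least $1$.

For the converse, fix $y\in Q_1$ with $e(y)>0$. We extract a satisfying assignment in six steps.

*Step 1: values in the absence of faulty rows.* Call a number *regular* if it is zero or lies within $a^\ell$ of $K^+$. We claim:

(R1) If $i\in\{0,1\}$ and the homes of $w_i,\dots,w_\ell$ are not faulty, then $w_i$ is regular.

(R2) If no cycle row is faulty, then all $t_i$ lie in $K$. If they are also all positive, they all equal $\varphi$.

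In (R1), we have $w_j\in\{0,1-aw_{j+1}\}$ for $i\le j\le\ell$. If one of these $w_j$ is zero, then $w_i\in K$. Otherwise
$$|w_i-\varphi|=a^{\ell+1-i}|w_{\ell+1}-\varphi|\le a^\ell.$$
In (R2), the same argument applies if some $t_j$ is zero. Otherwise $t_i-\varphi=(-a)^k(t_i-\varphi)$, so $t_i=\varphi$.

*Step 2: charging the spare node rows.* We claim:

(R3) A node row whose inputs are all regular is not spare.

The inputs of a spare node row sum to $1/a$, and there are at most $3\le k+1$ of them. In Case II, Lemma 2(b) gives the claim. In Case I, the inputs always sum to less than $3\le1/a$. Indeed, only a literal node $v$ has three inputs, and $\tau(v)_0$ and $\tau(v)_1$ cannot both equal $1$.

A row with only one entry $a$ is never spare, since $a<1$ and all coordinates are at most $1$. Hence every spare row is a test row or the row of a node with at least two inputs.

For each node $v$ with at least two inputs, let its *zone* be the set of arc rows of all arcs that supply an input to $v$. These are the arcs leaving $v$, and also $\tau(v)$ if $v$ is a literal node. The arcs $\tau(v)$ are distinct and leave nodes with only one input. Therefore the zones are pairwise disjoint. No zone contains a row of $s$.

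By (R1) and (R3), the zone of each spare node row contains a faulty row. Choose one such row and *charge* it to that node. By (1),
$$1\le e(y)\le\#\{\text{tight test rows}\}-\#\{\text{uncharged faulty rows}\}.\tag{3}$$

*Step 3: $s_0=\varphi$, and every uncharged faulty row is a cycle row.*

In Case I, (3) shows that $T_0$ is tight and that there are no uncharged faulty rows. Thus $\sum_it_i=q-s_0\ge q-1$. If some $t_i$ were zero, the other $q-1\ge2$ would all equal $1$. Two of them would be consecutive, violating a cycle row. So all $t_i$ equal $\varphi$ by (R2), and $s_0=q-q\varphi=\varphi$.

In Case II, some test row is tight. By (R1), (R2) and Lemma 2(b), some cycle row or some arc row of $s$ is faulty. Call it $\rho$. It is uncharged. By (3), it is the only uncharged faulty row, and both test rows are tight. Summing the cycle rows gives $\sum_it_i\le k\varphi<1/a$. Hence
$$s_0=s_1=1/a-\sum_it_i>0.$$
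If $\rho$ were the home of $s_0$, then $s_1$ would be regular and all $t_i$ would lie in $K$. Tightness of $T_1$ would contradict Lemma 2(b). The home of $s_0$ is therefore not faulty, so it is tight, and $s_0=s_1=\varphi$. By Lemma 2(b) again, the $t_i$ cannot all lie in $K$. So $\rho$ is a cycle row.

In both cases it follows that no node row is faulty and that every faulty arc row is charged. In particular, a zone contains exactly one faulty row if its node row is spare, and none otherwise.

*Step 4: if $w_i=\varphi$ for some $i\in\{0,1\}$, then $w_i=\dots=w_{\ell+1}=\varphi$.*

If $w_j=\varphi$, $j\le\ell$, and the home of $w_j$ is not faulty, then $w_{j+1}=\varphi$. So suppose that $j\in\{i,\dots,\ell\}$ is the first index for which the home of $w_j$ is faulty. Then $w_i=\dots=w_j=\varphi$. This faulty row is charged to a node $v$ with a spare row, and it is the only faulty row in the zone of $v$.

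We check that all inputs of $v$ are regular.

- Inputs from arcs other than $w$ are regular by (R1).
- If $j=0$, then $w_0=\varphi$, and $w_1$ is regular by (R1).
- If $j\ge1$, then $w_1=\varphi$. The home of $w_0$ is not faulty, so $w_0\in\{0,\varphi\}$.

This contradicts (R3) and proves the step.

Call an arc $w$ *live* if $w_{\ell+1}=\varphi$. Since $2\varphi>1$, no two live arcs enter the same node.

*Step 5: if a live arc enters $v$, then one input of $v$ equals $\varphi$ and the others are zero.*

The row of $v$ is not faulty. So it is tight, and the last column of the live arc is the only supported column with this home. The inputs therefore sum to $(1-\varphi)/a=\varphi$. This settles the case of a single input.

Otherwise $v$ has a zone. Its row is not spare, so the zone has no faulty row and all inputs are regular. By Lemma 2(a), there cannot be exactly two positive inputs. If there are three, then $v$ is a literal node and $\tau(v)_0+a\tau(v)_1=1$. The inputs would then sum to at least $1>\varphi$. So exactly one input is positive.

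*Step 6: the assignment.* Starting with $s$, we grow a path $W$ of arcs all of whose columns equal $\varphi$. Steps 3 and 4 give the first arc. Steps 4 and 5 extend $W$ through any node other than $z$ or a literal node. Thus $W$ crosses all variable gadgets. Declare $\lambda$ true if $W$ follows $P(\lambda)$.

Suppose that $W$ reaches a literal node $v$ representing $\lambda$. If $\lambda$ were false, then $\tau(v)$ would lie on $W$. Both $\tau(v)_0$ and $\tau(v)_1$ would be positive, contrary to Step 5. So $\lambda$ is true.

Suppose next that the positive input of $v$ is $\tau(v)_0$ or $\tau(v)_1$. By Steps 4 and 5, the arc $\tau(v)$ and all later arcs of $P(\bar\lambda)$ are live. The last arcs of $P(\bar\lambda)$ and $P(\lambda)$ are then two live arcs entering the same node, which is impossible. Hence the positive input belongs to the arc leaving $v$, and $W$ continues along that arc.

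It follows that $W$ crosses every clause gadget, each time through a true literal. So $F$ is satisfiable. □

The reduction has linear size. Under the Exponential Time Hypothesis, 3-SAT formulas with $L$ variables and clauses in total cannot be decided in time $2^{o(L)}$ [10]. On the other hand, we can try all the certificates of Section 2.2. This gives the following.

**Corollary 1.** *Fix a finite set $V$ of rationals that is contained in no three-term arithmetic progression. Nondegeneracy of symmetric $N\times N$ games with payoffs in $V$ is coNP-complete. It can be decided in time $2^{O(N)}$, but not in time $2^{o(N)}$ unless the Exponential Time Hypothesis fails.*

We turn to the excluded value $a=\frac12$, which corresponds to *win-draw-lose games*. Here a witness can always be taken uniform on an induced cycle of an auxiliary digraph. Induced cycles have been used in a similar way to find equilibria of win-lose games [1].

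**Theorem 3.** *Degeneracy of games with payoffs in $\{0,1,2\}$ can be decided in polynomial time.*

*Proof.* We test $A$, and treat $B^T$ in the same way. A matrix with one row is nondegenerate, so assume $m\ge2$. If some column attains its maximum twice, then $A$ is degenerate. Otherwise each column without a $2$ is a unit vector, and we double it. Now every column $j$ has exactly one $2$, in a row that we denote by $\rho_j$.

For each row $i$, define a digraph $D_i$ on the columns $j$ with $A_{ij}=1$. It has an arc $j\to j'$ iff $A_{\rho_jj'}=0$. There are no loops. We claim that *$A$ is degenerate iff some $D_i$ has a directed cycle*. This condition can be checked in polynomial time.

Suppose $y$ has more best responses than supported columns. Then some best response $i$ differs from $\rho_j$ for every supported $j$. Let $J$ be the set of supported columns with $A_{ij}=1$. The best response payoff is $\sum_{j\in J}y_j$. It is positive, so $J\ne\emptyset$. For $j\in J$, row $\rho_j$ has a $2$ in column $j$. If it had no zero in the columns $J$, it would earn strictly more than row $i$. So every vertex of $J$ has an out-neighbour in $J$, and $D_i$ has a cycle.

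Conversely, let $C$ be a shortest directed cycle of some $D_i$. It has no chord, so the only out-neighbour of $j\in C$ within $C$ is its successor. Different vertices have different successors, so the rows $\rho_j$, $j\in C$, are distinct. Within the columns $C$, each of these rows has one $2$, one $0$, and ones elsewhere.

Let $y$ be the indicator vector of $C$. Each of these $|C|$ rows earns $|C|$. So does row $i$, which is not one of them. The remaining rows have no $2$ in the columns $C$ and earn at most $|C|$. Hence $y$ has at least $|C|+1$ best responses. □

This completes the proof of Theorem 1. The sparsity in Case I of Theorem 2 is optimal in both parameters.

**Theorem 4.** *Fix an integer $q\ge3$ and positive integers $r,c$. Degeneracy of $(r,c)$-sparse games with payoffs in $\{0,1,q\}$ is NP-complete if $r\ge q+1$ and $c\ge3$. Otherwise it is in P.*

*Proof.* Divide the payoffs by $q$ and put $a=1/q$. Hardness is Theorem 2.

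Let $r\le q$ or $c\le2$. As in Theorem 3, we test the pure strategies and rescale columns, so that every column has exactly one $1$. We claim that $A$ is degenerate iff some row $\rho$ has the entry $a$ in a set $C$ of $q$ columns whose indicator vector lies in $Q_1$. For fixed $q$, all such sets can be tried in polynomial time.

If $C$ exists, feasibility forces its columns to have distinct homes. These homes and $\rho$ are $q+1$ tight rows.

Conversely, a point $y$ of positive excess has a spare row $\rho$ by (1). The columns with entry $a$ in $\rho$ have total value $q$. If $r\le q$, there are exactly $q$ of them and all have value $1$, so they form a suitable $C$. Now let $c\le2$. Columns with a common home have total value at most $1$, so we can choose $q$ of these columns with distinct homes. They have no nonzero entries outside $\rho$ and their homes, so their indicator vector is feasible. □

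Finally, we remove the restriction on the payoffs. The two reductions below are in the spirit of the subset-sum arguments for linear programs in [3].

**Theorem 5.** *Fix positive integers $r,c$. Degeneracy of $(r,c)$-sparse games with arbitrary rational payoffs is in P if $r=1$, $c=1$, or $r=c=2$. Otherwise it is NP-complete, even for symmetric games with nonnegative payoffs.*

*Proof.* For hardness, Lemma 1 lets us work with packing matrices, and it suffices to treat $(3,2)$ and $(2,3)$.

*The case $(3,2)$.* We reduce from Hamiltonian Path in cubic graphs, which is NP-complete [9, GT39]. Let $G$ be cubic with $n$ vertices. Take a column $y_{vf}$ for each vertex $v$ and incident edge $f$, and the rows
$$\sum_{f\ni v}y_{vf}\le n+1\quad\text{for each vertex }v,\qquad \sum_{v\in f}y_{vf}\le n\quad\text{for each edge }f.$$
Dividing each row by its right side gives a $(3,2)$-sparse packing matrix.

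Suppose $e(y)>0$. Form the bipartite graph whose nodes are the rows and whose links are the supported columns. Some component has more tight nodes than links, so it is a tree with all nodes tight. Let it have $\alpha$ vertex nodes and $\beta$ edge nodes. Summing $y$ over its links gives $(n+1)\alpha=n\beta$. As $1\le\alpha\le n$, we get $\alpha=n$ and $\beta=n+1$, so the tree has $2n$ links. Every coordinate is at most $n$, so every vertex node has degree at least two, and hence exactly two. Edge nodes have degree at most two. The tree is therefore a path, and it gives a Hamiltonian path of $G$.

Conversely, let $v_1,\dots,v_n$ be a Hamiltonian path with edges $f_i=v_iv_{i+1}$. Since $G$ is cubic, there are distinct edges $f_0\ni v_1$ and $f_n\ni v_n$ outside the path. Set $y_{v_if_{i-1}}=n+1-i$ and $y_{v_if_i}=i$ for $1\le i\le n$, and set the other coordinates to zero. This point is feasible, with $2n$ supported columns and $2n+1$ tight rows.

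*The case $(2,3)$.* We reduce from Partition [9]: given positive integers $d_1,\dots,d_n$ with sum $D$, decide whether some signed sum $\sum_i\pm d_i$ is zero.

Build a graph from $n$ four-cycles $\alpha_i\beta_i^+\gamma_i\beta_i^-$ and the edges $\gamma_i\alpha_{i+1}$ for $i<n$. Put $\varepsilon(\alpha_i\beta_i^\pm)=\pm d_i$, and $\varepsilon=0$ on all other edges. Put $\theta(\alpha_1)=\theta(\gamma_n)=0$, and let $\theta$ assign distinct positive multiples of $3D$, of polynomial bit length, to the other vertices. Take a column for each vertex and, for each edge $vw$, the row
$$y_v+y_w\le\theta(v)+\theta(w)+\varepsilon(vw).$$
The right sides are positive. Dividing by them gives a $(2,3)$-sparse packing matrix. With $x=y-\theta$, an edge $vw$ is tight iff $x_v+x_w=\varepsilon(vw)$.

No four-cycle is entirely tight, since its two perfect matchings would give $d_i=-d_i$. So the tight edges form a forest on the vertex set. If $e(y)>0$, some tree of this forest has two unsupported vertices $v\ne w$. The alternating sum of the equations on the path between them gives $|\theta(v)\pm\theta(w)|\le2D$ for one choice of sign. This forces $\{v,w\}=\{\alpha_1,\gamma_n\}$. The path uses exactly one of the edges $\alpha_i\beta_i^\pm$ for each $i$, and the alternating sum reads $\sum_i\pm d_i=0$.

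Conversely, a vanishing signed sum gives a path from $\alpha_1$ to $\gamma_n$ on which the alternating sum of $\varepsilon$ is zero. Start from $x_{\alpha_1}=0$ and solve the equations along this path. Then $x_{\gamma_n}=0$, and $|x_v|\le D$ on the path. Put $y=\theta+x$ on the path and $y=0$ elsewhere. Every edge outside the path has an endpoint $\beta_i^\pm$ outside the path, where $\theta\ge3D$, so its inequality holds. The path has one more edge than it has supported vertices. Thus $e(y)>0$.

*The polynomial cases.* The excess equals the number of tight inequalities among $y\ge0$ and $Ay\le u\mathbf 1$, minus the number of columns. It cannot decrease on passing to a smaller face. So it suffices to examine the vertices of $Q_{\pm1}$ and the extreme rays of $Q_0$. In $Q_{\pm1}$, a point of positive excess is automatically nonzero.

The nonzero entries of $A$ define a bipartite graph on rows and columns. Each $Q_u$ is a product over the components of this graph, and the excess is additive over the factors. For $u=\pm1$ we maximize the excess in each factor, discarding $u$ if some factor is empty. For $u=0$ we list the extreme rays, each of which is supported in a single component, and evaluate their excess in the whole matrix.

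If $r=1$ or $c=1$, every component has at most one column or at most one row. The vertices and extreme rays of a factor then have at most two nonzero coordinates, and can be listed in polynomial time.

If $r=c=2$, every component is a path or a cycle. Consider a vertex $y$ of a factor, or a generator $y$ of an extreme ray when $u=0$. Link two supported columns if they have nonzero entries in a common tight row, and let $J$ be a connected class. The tight rows meeting $J$ meet no other supported column. Hence they determine $y_J$ uniquely, or uniquely up to scaling when $u=0$. An extreme ray has only one class.

The class $J$ is an interval of consecutive columns, possibly a whole cycle cut open at one row. Its tight rows are all rows inside the interval and some of the at most two rows at its ends. There are only $O(n^2)$ such linear systems, where $n$ is the number of columns. By solving them, we list the extreme rays of $Q_0$. We also obtain a set $Y\ni0$ of polynomial size that contains every coordinate of every vertex for $u=\pm1$.

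Each row involves at most two consecutive columns. Dynamic programming along the component therefore maximizes the excess over feasible points with coordinates in $Y$. On a cycle, we try each value of one column in turn. □

## 4 Conclusion and Future Works

For a fixed finite set of rational payoffs, deciding degeneracy is polynomial for win-draw-lose games and their affine images, and NP-complete in every other case. With unrestricted rational payoffs, hardness begins at two nonzero entries in one direction and three in the other.

We have combined the two classifications completely only for the hard sets $\{0,1,q\}$ with integer $q\ge3$. The least sparsity that gives hardness remains to be found for other fixed sets, such as $\{0,2,3\}$. It would also be interesting to know whether Theorem 1 holds for zero-sum games, where $A$ and $-A^T$ must be controlled at the same time.
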